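# Residual Bootstrap Exploration without Pseudo Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual bootstrap explores a bandit by adding randomly weighted residuals to each arm's average reward. It has been observed to fail unless artificial residuals, matched to the noise level, are appended to the data. We determine what the weights can achieve on their own. With $m$ initial pulls per arm, every fixed weight law of mean zero and unit variance incurs regret $\Omega(T^{1/m})$, even if the law is tuned to the instance and the horizon. For $m\ge3$, Student weights with $m$ degrees of freedom attain this rate. The barrier disappears when the law may depend on the arm's sample size $s$. Student weights with scale $r$ and about $cs/\log s$ degrees of freedom give logarithmic regret on all Gaussian bandits exactly when $c>0$ and $e^c-1\le r^2c$. By cycling $(r,c)$ with $s$, we obtain a residual bootstrap that attains the Burnetas–Katehakis bound on every Gaussian bandit with unknown means and variances. It uses independent weights and no artificial data.

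## 1. Introduction

A bandit algorithm must return to arms that have performed badly, as often as the uncertainty in their records warrants. Bootstrap exploration tries to read this uncertainty directly from the data, which would spare the user a prior or a confidence bound.

Wang, Yu, Hao and Cheng (2020) pursued this idea with the residual, or wild, bootstrap (Mammen, 1993). An arm's residuals are multiplied by independent random weights, and their average is added to the arm's mean reward. After seeing linear regret in simulations, Wang et al. appended two pseudo residuals to every arm. Their algorithm, `ReBoot`, has logarithmic regret on Gaussian bandits when the pseudo residuals are large enough relative to the noise. It therefore needs to know the noise level.

In that work the weights may have any law with mean zero and unit variance. The choice matters little for inference, because of the central limit theorem. Regret, however, is decided by rare events. This suggests a question:

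> *If nothing is added to the data, how well can the bootstrap weights explore?*

**Contributions.**

- We find the best regret of a fixed weight law. With $m\ge3$ initial pulls its order is exactly $T^{1/m}$. The lower bound is uniform over all weight laws and holds at every horizon.
- We let the degrees of freedom of Student weights grow with the sample size $s$. On Gaussian bandits, we find the exact condition for logarithmic regret and the exact leading constant. The right growth is $s/\log s$; growth proportional to $s$ gives polynomial regret.
- We show that cycling through tunings as $s$ increases gives every arm the constant of its best tuning. The resulting bootstrap is asymptotically optimal for Gaussian bandits with unknown, unequal variances.
- We extend logarithmic regret to nonparametric classes. These include logistic rewards, on which we prove that Gaussian-weight `ReBoot` has regret $T^{1-o(1)}$ for every size of pseudo residual.

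**Related Works.** Earlier lower bounds for bootstrap exploration treat particular resampling schemes. Kveton et al. (2019) proved linear regret for the nonparametric bootstrap on Bernoulli arms after any fixed number of initial pulls; see also Vaswani et al. (2018). Positive results add pseudo rewards or a bonus (Kveton et al., 2019; Riou and Honda, 2020; Baudry et al., 2021; Wan et al., 2023). Kim and Tewari (2019) studied how the tail of a data-independent perturbation affects regret. We know of no earlier result that optimizes the residual bootstrap over its weight law.

For Gaussian arms with unknown variances, the bound of Burnetas and Katehakis (1996) is attained by Thompson sampling with suitable priors (Honda and Takemura, 2014), by a confidence bound (Cowan et al., 2018), and by subsample comparisons with forced exploration (Chan, 2020). Ramdas (2026) characterizes the reward classes on which some policy attains the bound. The Gaussian constant is thus known; our contribution is to reach it with the residual bootstrap. Honda and Takemura's work is the closest to ours. They showed that an underestimated variance can trap the optimal arm, and our lower bounds start from the same event.

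Outside parametric models, Lattimore (2017) obtained scale-free logarithmic regret from a kurtosis bound. With no restriction on shape beyond light tails, regret must be superlogarithmic; see Gupta et al. (2026) and the references there.

**Notations.** We write $t_\nu$ for a Student variable with $\nu$ degrees of freedom, and $\bar\Phi$ for the standard normal tail. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on the horizon or the sample size.

## 2. Residual Bootstrap with Student Weights (`StuBoot`)

Section 2.1 explains the obstacle for a fixed weight law. Section 2.2 defines the algorithm, and Section 2.3 describes how it explores. The explanations in this section are informal.

**Problem setup.** There are $K\ge2$ arms. Arm $k$ yields i.i.d. rewards $Y_{k,1},Y_{k,2},\dots$ with law $P_k$, mean $\mu_k$ and variance $\sigma_k^2\in(0,\infty)$. We assume $\Delta_k=\mu_1-\mu_k>0$ for $k\ge2$. If $T_{k,t}$ counts the pulls of arm $k$ in the first $t$ rounds, the regret is
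$$R(T)=\sum_{k\ge2}\Delta_k\,E[T_{k,T}].$$

For an arm with $s$ rewards, let $\bar Y_{k,s}$ be their average, let $e_{k,i}=Y_{k,i}-\bar Y_{k,s}$ be the residuals, and let $\hat\sigma_{k,s}^2=s^{-1}\sum_i e_{k,i}^2$. We study the following policy.

> **Algorithm 1: residual bootstrap exploration.**
> *Input:* an integer $m\ge1$ and weight laws $(W_s)_{s\ge m}$.
> 1. Pull every arm $m$ times.
> 2. In each later round, for each arm $k$ with $s$ rewards, draw fresh i.i.d. weights $w_1,\dots,w_s\sim W_s$ and compute the index
> $$\hat\mu^*_{k,s}=\bar Y_{k,s}+\frac1s\sum_{i=1}^s w_i\,e_{k,i}.$$
> 3. Pull the arm with the largest index, breaking ties by a fixed rule.

When $W_s=W$ for all $s$, this is the vanilla residual bootstrap of Wang et al. Its decisions are unchanged when all rewards are shifted or multiplied by a positive constant. We write $Q_{k,s}(\tau)$ for the probability that $\hat\mu^*_{k,s}>\tau$, given the rewards.

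We use two conditions on the rewards, each only where stated.

- **(O) Overlap.** $P(Y_{1,1}<\min_k\mu_k)>0$.
- **(R) Regularity.** Every $P_k$ has finite moments of all orders, and $P_1$ has a density $f$ with $\sup_y(1+|y|)f(y)<\infty$.

Both hold for the Gaussian, exponential and logistic bandits simulated by Wang et al.

### 2.1. The obstacle for a fixed weight law

Suppose $P(|w|>u)\approx u^{-\nu}$. With probability about $u^{-(m-1)}$, the first $m$ rewards of the optimal arm are low and lie within $1/u$ of each other. The arm then needs a weight of size $u$ to be pulled again. Taking $u=T^{1/\nu}$ shows a cost of $T^{1-(m-1)/\nu}$, which calls for a heavy tail.

On the other hand, a suboptimal arm with $s$ rewards is pulled whenever one of its $s$ weights has size about $s$. This has probability about $s^{1-\nu}$ per round and costs $T^{1/\nu}$, which calls for a light tail. The two costs balance at $\nu=m$.

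### 2.2. Algorithm `StuBoot`

`StuBoot` is Algorithm 1 with $m\ge5$ and with $W_s$ the law of $r_s\,t_{\nu_s}$, where $3\le\nu_s\le s-2$. We say that it has *profile* $(r_s,c_s)$ if
$$\nu_s\log s=(c_s+o(1))\,s,\qquad c_s>0,\quad c_s^2=o(\log s),\quad 1\le r_s\le s^{o(1)}.$$

The simplest profile is a constant pair $(r,c)$. We also use a cycling profile. Fix a sequence $(\gamma_j)_{j\ge0}$ that is dense in $(0,\infty)$ and satisfies $0<\gamma_j\le\log(j+3)$. For example, list the positive rationals and insert ones where needed. When $s$ is an odd multiple of $2^j$, set
$$c_s=\gamma_j,\qquad r_s^2=\frac{e^{c_s}-1}{c_s},\qquad \nu_s=\min\Big\{s-2,\;3+\frac{c_s\,s}{\log s}\Big\}. \tag{1}$$

### 2.3. How `StuBoot` explores

Under the profile $(r,c)$, an index can rise by $x\hat\sigma$ in two ways. Many weights can cooperate, with Gaussian probability $e^{-sx^2/(2r^2)}$. Alternatively, one weight can have size about $s$, with probability about $s^{-\nu_s/2}\approx e^{-sc/2}$. The exploration exponent is therefore
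$$J_{r,c}(x)=\tfrac12\min\{x^2/r^2,\ c\}.$$
The second mechanism plays the role of the forced sampling in UCB1-NORMAL (Auer et al., 2002).

A Gaussian arm falls $x$ empirical standard deviations below its mean with exponent
$$D(x)=\tfrac12\log(1+x^2).$$
The optimal arm recovers quickly enough from such events when $J_{r,c}\le D$. This is the condition $e^c-1\le r^2c$. Under equality, the two curves touch at a single positive point, $x^2=e^c-1$.

Cycling moves the point of contact. An arm must pass through every sample size in turn, so the size with the largest exponent holds it back. The effective exponent is the supremum over all tunings in the cycle, which is $D$.

## 3. Regret Analysis

### 3.1. Fixed weight laws

**Theorem 1.** *Assume (O), and fix $m\ge1$ and $v>0$. There is $b_0>0$, depending only on $m$, $v$ and the reward laws, with the following property. For every law $W$ with mean zero and variance at most $v$, Algorithm 1 with $W_s=W$ satisfies*
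$$R(T)\ge b_0\,T^{1/m}\qquad\text{for all }T\ge2Km.$$

**Theorem 2.** *Assume (O) and (R). Let $m\ge2$, $\nu>2$ and $r>0$. With the fixed weight law of $r\,t_\nu$,*
$$R(T)\asymp T^{\max\{1/\nu,\ 1-(m-1)/\nu\}}.$$

Taking $\nu=m$ and $r^2=(m-2)/m$ gives the best possible order.

**Corollary 1.** *Assume (O) and (R), and let $m\ge3$. Then $\inf_W R(T)\asymp T^{1/m}$, where the infimum is over all laws with mean zero and unit variance.*

**Remark 1.** For $m=2$, the exponent $1/2$ is approached as $\nu\downarrow2$. The usual weights do much worse. The proof of Theorem 1 shows that bounded weights, such as Rademacher's or Mammen's two-point weights, give $R(T)\gtrsim T$. Gaussian weights give $R(T)\gtrsim T/(\log T)^{(m-1)/2}$.

### 3.2. Gaussian `StuBoot`

**Theorem 3.** *Run `StuBoot` with $r_s=r>0$ and $\nu_s\log s/s\to c\in[0,\infty]$.*

*(a) If $0<c<\infty$ and $e^c-1\le r^2c$, then on every Gaussian bandit and for every $k\ge2$,*
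$$\lim_{T\to\infty}\frac{E[T_{k,T}]}{\log T}=\max\Big\{\frac{2r^2\sigma_k^2}{\Delta_k^2},\ \frac2c\Big\}.$$

*(b) If $c=0$, then $R(T)/\log T\to\infty$ on every Gaussian bandit.*

*(c) In all other cases, there are a two-armed Gaussian bandit and $\eta>0$ with $R(T)\ge T^\eta$ for all large $T$.*

**Theorem 4.** *On every Gaussian bandit, `StuBoot` with the schedule (1) satisfies*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{k\ge2}\frac{2\Delta_k}{\log(1+\Delta_k^2/\sigma_k^2)}.$$

**Remark 2.** The right side is a lower bound on $\liminf R(T)/\log T$ for any policy whose regret is $o(T^\eta)$ for all $\eta>0$ on all Gaussian bandits (Burnetas and Katehakis, 1996; Honda and Takemura, 2014, Section 2.1).

### 3.3. Choosing $(r,c)$ for other reward shapes

**Theorem 5.** *Assume (R), and run `StuBoot` with constant profile $(r,c)$. Suppose that either*

- *$P_1$ is symmetric about its mean and $r^{-2}+c<1$, or*
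- *$E(Y_{1,1}-\mu_1)^4\le\kappa\sigma_1^4$ and $r^{-2}+c+\sqrt{\kappa c}<1$.*

*Then for every $k\ge2$,*
$$\limsup_{T\to\infty}\frac{E[T_{k,T}]}{\log T}\le\max\Big\{\frac{2r^2\sigma_k^2}{\Delta_k^2},\ \frac2c\Big\}.$$

Any $r>1$ is allowed if $c$ is small enough. The single choice $r=1.5$, $c=0.03$ covers $\kappa\le9$. It therefore works for Gaussian, logistic and exponential arms of all locations and scales.

**Comparison with `ReBoot`.** `ReBoot` starts from one pull per arm and appends the residuals $\pm\sqrt{s+2}\,\sigma_a$. With Gaussian weights, its index is normal with mean $\bar Y_{k,s}$ and variance $(s\hat\sigma_{k,s}^2+2(s+2)\sigma_a^2)/(s+2)^2$.

**Proposition 1.** *For every $\sigma_a>0$, Gaussian-weight `ReBoot` has $R(T)\ge T^{1-2\sigma_a^2/(3\sigma_1^2)-o(1)}$ if $P_1$ is Gaussian, and $R(T)\ge Te^{-O(\sqrt{\log T})}$ if $P_1$ is logistic.*

Thus no value of $\sigma_a$ gives the guarantee of Theorem 3(a), 4 or 5.

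### 3.4. Proof Scheme

**Lower bounds.** Lemma 1 turns a small value of $Q_{1,s}$ into regret. The difficulty is that the competing indices are also random, and one of them could release the optimal arm by falling. A bound of Hsu–Robbins type shows that, with probability bounded below uniformly in the weight law, this never happens. Lemma 2 turns a heavy weight tail into regret through a single large weight. Theorem 1 follows because no tail escapes both lemmas.

**Upper bounds.** We adapt the decomposition of Agrawal and Goyal (2013) and Kveton et al. (2019) so that it counts pulls only at selected sample sizes. The cost of underestimating the optimal arm is
$$a(\tau)=\sum_{s\ge m}E\min\{T,\ Q_{1,s}(\tau)^{-1}-1\}.$$
Lemmas 3 and 4 establish the exponent $J_{r,c}$. Lemma 7 shows that $a(\tau)$ stays bounded. Lemma 8 shows that it suffices to use a good tuning along an arithmetic progression of sample sizes.

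## 4. Conclusion

A fixed weight law cannot take the residual bootstrap below regret $T^{1/m}$. Weights whose tails change with the sample size make it asymptotically optimal for Gaussian rewards.

The positive results have limits. They are asymptotic, and we report no experiments. Student weights require storing the rewards, unlike Gaussian weights. Finally, the density assumption excludes discrete rewards, for which all the residuals can vanish.

---

# Supplement

Section A derives the theorems from the lemmas of Section B. Section C collects standard inequalities, including the facts (F1)–(F4). Throughout, $M(T)=E[T-T_{1,T}]$ is the expected number of suboptimal pulls, so $R(T)\asymp M(T)$.

## A. Proofs of the Main Results

### A.1. Proof of Theorem 1

No constant in this proof depends on $W$. Write $\bar F(x)=P(|w|>x)$ and $M=M(T)\ge m$.

**Step 1: Clustered initial rewards.** By (O), there are $\theta<\min_k\mu_k$, $a>0$ and a unit interval contained in $(-\infty,\theta-a]$ with $P_1$-mass $p>0$. Divide this interval into $u$ equal parts. By convexity, the first $m$ rewards of arm 1 lie in a common part with probability at least $p^mu^{1-m}$.

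On that event every residual has size at most $1/u$. The index can then exceed $\theta$ only if some $|w_i|>au$, so $Q_{1,m}(\theta)\le m\bar F(au)$. Lemma 1 gives, for integers $u\ge1$ and $1\le n\le T-m$,
$$\bar F(au)\le\frac1{2mn}\quad\Longrightarrow\quad M\ge\pi p^m\,n\,u^{1-m}. \tag{2}$$
For $m=1$ we have $Q_{1,1}(\theta)=0$ on the same event, so Lemma 1 gives $M\gtrsim T$. Assume from now on that $m\ge2$.

**Step 2: Small regret forces a heavy tail.** Let $C$ be the constant of Lemma 2. For $m\le s\le CM$, put
$$u=\lceil Cs/a\rceil,\qquad n=\lfloor Mu^{m-1}/(\pi p^m)\rfloor+1.$$
Then $n\lesssim Ms^{m-1}\lesssim M^m$. If $n>T-m$ for some such $s$, then $M^m\gtrsim T$ and we are done. Otherwise (2) applies for every such $s$, and its conclusion fails by the choice of $n$. Hence
$$s\bar F(Cs)\ge s\bar F(au)>\frac{s}{2mn}\gtrsim\frac{s^{2-m}}M\gtrsim M^{1-m}.$$

**Step 3: A heavy tail forces regret.** Lemma 2 now gives $M\gtrsim TM^{1-m}$, that is, $M\gtrsim T^{1/m}$. ∎

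For Remark 1, apply (2) with $n=T-m$. Take $u$ constant for bounded weights, and $u\asymp\sqrt{\log T}$ for Gaussian weights.

### A.2. Proof of Theorem 2

**Step 1: Lower bound.** By (F3), $\bar F(x)\asymp(1+x)^{-\nu}$. Using (2) with $n=T-m$ and $u\asymp T^{1/\nu}$ gives $M\gtrsim T^{1-(m-1)/\nu}$. Lemma 2 gives $M\gtrsim TM^{1-\nu}$, so also $M\gtrsim T^{1/\nu}$.

**Step 2: Overestimating arm $k$.** Take $\tau=(\mu_1+\mu_k)/2$ and $q=T^{1/\nu-1}$. Lemma 11 gives $E\,Q_{k,s}(\tau)\lesssim s^{1-\nu}$. By Markov's inequality and $\nu>2$,
$$Tq+\sum_sP(Q_{k,s}(\tau)>q)\lesssim T^{1/\nu}+\sum_s\min\{1,s^{1-\nu}/q\}\lesssim T^{1/\nu}.$$

**Step 3: Underestimating arm 1.** We use the bound (5) and the notation of Section B.3. The first sum in (5) is finite by Lemma 11. On $\{\bar Y_{1,s}\le\tau\}$, Lemma 3(b) and (F3) give $Q_{1,s}(\tau)^{-1}\lesssim s^\nu(1+V_s)^\nu$.

For $s\ge4\nu+1$, the Cauchy–Schwarz inequality and Lemma 6 give $a_s\lesssim s^\nu P(\bar Y_{1,s}\le\tau)^{1/2}$. This is summable by (F4). For each of the finitely many remaining $s\ge m$, Lemma 6 gives
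$$a_s\lesssim1+\int_1^Ty^{-(m-1)/\nu}\,dy\lesssim T^{1-(m-1)/\nu}+\log T.$$
Lemma 5 with $S=\{m,m+1,\dots\}$ completes the proof. ∎

### A.3. Proof of Theorem 3

**Step 1: Part (a).** The hypothesis implies $r>1$, so the profile is $(r,c)$. Lemmas 7 and 8 give
$$\limsup_{T\to\infty} E[T_{k,T}]/\log T\le1/J_{r,c}(\Delta_k/\sigma_k),$$
which is the stated constant.

For the reverse inequality, fix $\ell>J_{r,c}(\Delta_k/\sigma_k)$. Choose $\tau>\mu_1$ with $\ell>J_{r,c}((\tau-\mu_k)/\sigma_k)$. Almost surely, all the probabilities $Q_{j,s}(\tau)$ lie in $(0,1)$. Moreover, the strong law, symmetry of the weights and (4) show that for all large $s$,
$$Q_{k,s}(\tau)\ge e^{-s\ell},\qquad Q_{j,s}(\tau)\le\tfrac12\quad\text{for every }j.$$
So there is $\rho>0$, depending on the rewards, such that arm $k$ is pulled with conditional probability at least $\rho e^{-s\ell}$ in every round after initialization in which it has $s$ rewards.

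Given the rewards, the expected time to reach $N$ pulls is then at most $Km+Ne^{N\ell}/\rho$. For $\eta\in(0,1)$ and $N=\lfloor(1-\eta)\log T/\ell\rfloor$, this is $o(T)$. By Markov's inequality and dominated convergence, $P(T_{k,T}\ge N)\to1$. Let $\eta\downarrow0$ and $\ell\downarrow J_{r,c}(\Delta_k/\sigma_k)$.

**Step 2: Part (b).** The weights have variance at most $3r^2$, so Lemma 2 applies. Since $\nu_s\log s=o(s)$, (F3) gives $\bar F_s(Cs)\ge e^{-o(s)}$. For every $\eta>0$ it follows that $M(T)\gtrsim Te^{-\eta CM(T)}$. Thus $\liminf M(T)/\log T\ge1/(\eta C)$ for every $\eta>0$.

**Step 3: Part (c).** Choose a finite $c'\in(0,c]$ with $e^{c'}-1>r^2c'$, and put $x=r\sqrt{c'}$. Then $D(x)<c'/2=J_{r,c'}(x)$. Choose $\delta>0$ and $\ell$ such that
$$\ell_0:=D(x)+\delta+\delta^2/2<\ell<J_{r,c'}(x).$$
Let $P_1=N(\delta,1)$ and $P_2=N(\delta/2,1)$. Take $\varepsilon$ from Lemma 4 for $(r,c',x,\ell)$, and put $y=1/(1+x^2)$. Consider the events
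$$\hat\sigma_{1,s}^2\le y,\qquad \bar Y_{1,s}\le-x\sqrt y,\qquad \max_ie_{1,i}^2\le s^\varepsilon\hat\sigma_{1,s}^2 .$$
For Gaussian data they are independent, and the third has probability tending to one by (F4). By Cramér's theorem, the first two together have exponent
$$\tfrac12(y-1-\log y)+\tfrac12(\delta+x\sqrt y)^2=D(x)+\delta x\sqrt y+\delta^2/2\le\ell_0 .$$
When all three hold, Lemma 4 gives $Q_{1,s}(0)\le e^{-s\ell}$.

By (F3), the weights satisfy the hypothesis of Lemma 1. Apply that lemma with $\theta=0$, $s=\lceil\log(2T)/\ell\rceil$ and $n=T-s$. It yields $M(T)\ge T^{1-\ell_0/\ell-o(1)}$. ∎

### A.4. Proofs of Theorems 4 and 5

In (1) we have $c_s\le\log(3+\log_2s)$ and $1\le r_s^2\le e^{c_s}\le3+\log_2s$. So $(r_s,c_s)$ is a profile, and Lemma 7(i) applies.

Put $r(\gamma)^2=(e^\gamma-1)/\gamma$. The odd multiples of $2^j$ form an arithmetic progression on which the profile equals $(r(\gamma_j),\gamma_j)$. Applying Lemma 8 for each $j$ gives, with $x=\Delta_k/\sigma_k$,
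$$\limsup_{T\to\infty}\frac{E[T_{k,T}]}{\log T}\le\frac1{\sup_jJ_{r(\gamma_j),\gamma_j}(x)}.$$
The function $\gamma\mapsto J_{r(\gamma),\gamma}(x)$ is continuous and equals $D(x)$ at $\gamma=\log(1+x^2)$. By density, the supremum is at least $D(x)$. This upper bound holds on every Gaussian bandit, so the lower bound in Remark 2 applies. Theorem 4 follows.

Theorem 5 follows from Lemmas 9, 7(ii) and 8. ∎

### A.5. Proof of Proposition 1

On the event $A_0$ in the proof of Lemma 1, a suboptimal `ReBoot` index based on $j$ rewards is normal. Its mean is at least $\theta+a$ and its variance is at most $(B^2+2\sigma_a^2)/j$. Step 1 of that proof therefore holds with $A=A_0$ and $\rho=1/2$, and Step 2 is unchanged.

After one pull, the index of arm 1 is $N(Y_{1,1},2\sigma_a^2/3)$. Taking $s=1$ and $n=T-1$, and using (F1), we get
$$M(T)\gtrsim T\,P\Big(Y_{1,1}\le\theta-\sigma_a\sqrt{\tfrac43\log(2T)}\Big).$$
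The Gaussian and logistic tails give the two claims. ∎

## B. Technical Lemmas

### B.1. Lemmas for the lower bounds

**Lemma 1 (Trapping the optimal arm).** *Suppose that every $W_s$ has mean zero. Suppose also that there is a variable $w_0$ with $Ew_0^2\le v$ such that $P(|w|>x)\le P(|w_0|>x)$ for all $x$, all $s$ and $w\sim W_s$. Let $\theta<\min_k\mu_k$. There is $\pi>0$, depending only on $\theta$, $v$ and the reward laws, such that for all integers $s\ge m$, $n\ge1$ and $T\ge s+n$,*
$$M(T)\ge\pi\,n\,P\big(Q_{1,s}(\theta)\le1/(2n)\big).$$

*Proof.* Given all the rewards, draw independent copies $\xi_{k,j,1},\xi_{k,j,2},\dots$ of each index $\hat\mu^*_{k,j}$. The algorithm uses them in order while arm $k$ has $j$ rewards. Call $\xi_{k,j,1}$ a *first draw*.

**Step 1: All suboptimal first draws can exceed $\theta$.** Choose $a>0$ with $\theta+a<\min_k\mu_k$. Let $A_0$ be the event that
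$$\bar Y_{k,j}\ge\theta+a\quad\text{and}\quad\sum_{i\le j}Y_{k,i}^2\le B^2j\qquad\text{for all }k\ge2,\ j\ge1.$$
A random walk with positive drift stays nonnegative forever with positive probability. Together with the strong law, this gives $P(A_0)>0$ for large $B$.

On $A_0$, Cantelli's inequality gives $Q_{k,j}(\theta)\ge\rho:=a^2/(a^2+vB^2)$. Also $|e_{k,i}|\le|Y_{k,i}|+B$, so Lemma 10 with $p=2$ gives
$$1-Q_{k,j}(\theta)\le\sum_{i\le j}P\big(|w_0|(|Y_{k,i}|+B)>aj/2\ \big|\ Y_{k,i}\big)+\Big(\frac{6vB^2}{a^2j}\Big)^2,$$
where $w_0$ is independent of the rewards.

Any $Z\ge0$ satisfies $\sum_jjP(Z>j)\le EZ^2$. Hence the right side, summed over $k\ge2$ and $j$, has expectation at most a constant $L_0$ that depends on the weights only through $v$. Put $L=2L_0/P(A_0)$. By Markov's inequality, the event
$$A=A_0\cap\Big\{\sum_{k\ge2}\sum_{j\ge m}(1-Q_{k,j}(\theta))\le L\Big\}$$
has probability at least $P(A_0)/2$. It is independent of the rewards of arm 1.

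Let $\mathcal E_1$ be the event that every first draw of every suboptimal arm exceeds $\theta$. Since $\log q\ge-(1-q)/q$, its conditional probability on $A$ is at least $e^{-L/\rho}$.

**Step 2: Arm 1 waits.** Fix rewards in $A\cap\{Q_{1,s}(\theta)\le1/(2n)\}$. Let $t_0$ be the first round after initialization that arm 1 enters with $s$ rewards. Let $\mathcal E_2$ be the event that either $t_0=\infty$ or the index of arm 2 in round $t_0$ exceeds $\theta$.

Reveal all suboptimal first draws, and all draws used before $t_0$. The index of arm 2 in round $t_0$ is either a first draw or is still unrevealed. Thus $P(\mathcal E_2\mid\mathcal E_1)\ge\rho$. The event $\mathcal E_3=\{\xi_{1,s,i}\le\theta\text{ for all }i\le n\}$ is independent of $\mathcal E_1\cap\mathcal E_2$ and has probability at least $1/2$.

Suppose all three events hold. If $t_0<\infty$, a suboptimal arm is pulled in round $t_0$. That arm uses a first draw in the next round, so its index again exceeds $\theta$. By induction, arm 1 is not pulled in rounds $t_0,\dots,t_0+n-1$. So either $T_{1,T}\le s$, or $n$ suboptimal pulls have occurred by round $T$. In both cases $T-T_{1,T}\ge n$. Take $\pi=P(A_0)\rho e^{-L/\rho}/4$. ∎

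**Lemma 2 (The cost of one large weight).** *Let $m\ge2$, and let every $W_s$ have mean zero and variance at most $v$. Write $\bar F_s(x)=P(|w|>x)$ for $w\sim W_s$. There is $C\ge1$, depending only on $v$ and the reward laws, such that for $T\ge2Km$,*
$$M(T)\ge\frac TC\min_{m\le s\le CM(T)}s\,\bar F_s(Cs).$$

*Proof.* Let $A$ be the event on which both of the following hold:

- $\sum_{i\le s}Y_{k,i}^2\le B^2s$ for $k=1,2$ and all $s$;
- for every $s\ge2$, at least $bs$ residuals of arm 2 are $\ge b$, and at least $bs$ are $\le-b$.

On $\{Y_{2,1}\ne Y_{2,2}\}$, residuals of both signs exist for every $s\ge2$. The strong law then shows that, almost surely on this event, both properties hold for some random $B<\infty$ and $b>0$. So we can fix $B$ and $b$ with $P(A)>0$.

Fix rewards in $A$, and put $h=2B(1+\sqrt v)$. Chebyshev's inequality gives $Q_{1,s}(h)\le1/4$ for all $s$. For arm 2 and $i\le s$, consider the event
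$$w_ie_{2,i}>3hs,\qquad \max_{j\ne i}w_je_{2,j}\le3hs,\qquad \sum_{j\ne i}w_je_{2,j}\ge-hs .$$
These $s$ events are disjoint, and each makes the index exceed $h$. The last two requirements are independent of the first, and each fails with probability at most $1/4$ by Chebyshev's inequality. Therefore
$$Q_{2,s}(h)\ge\frac12\sum_iP(w_ie_{2,i}>3hs)\ge\frac{bs}2\,\bar F_s(3hs/b).$$

Let $q$ be the minimum of the right side over $m\le s\le N:=2M(T)/P(A)$. For $Km<t\le T$, Markov's inequality gives $P(A\cap\{T_{2,t-1}\le N\})\ge P(A)/2$. On this event, arm 1 loses round $t$ with conditional probability at least $3q/4$. Summing over at least $T/2$ rounds gives $M(T)\ge3P(A)Tq/16$. ∎

### B.2. Lemmas on Student weights

In this subsection, $e_1,\dots,e_s$ are fixed numbers, not all zero, and $g\ge0$. Put
$$\hat\sigma^2=\frac1s\sum_ie_i^2,\qquad U=\frac g{\hat\sigma},\qquad V=\frac g{\max_i|e_i|}\le U,\qquad Q=P\Big(\frac1s\sum_iw_ie_i>g\Big).$$
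The weights are $w_i=rZ_i/\sqrt{G_i}$, with $Z_i\sim N(0,1)$ and $G_i\sim\chi^2_\nu/\nu$ all independent. Let $\omega_i=e_i^2/(s\hat\sigma^2)$ and $\Gamma=\sum_i\omega_i/G_i$. Conditioning on the $G_i$ gives
$$Q=E\,\bar\Phi\big(\sqrt s\,U/(r\sqrt\Gamma)\big).$$

**Lemma 3 (Two ways to explore).** *We have (a) $Q\ge\bar\Phi(\sqrt s\,U/r)$ and (b) $Q\ge\frac12P(t_\nu>sV/r)$. For a profile $(r_s,c_s)$, write $J_s=J_{r_s,c_s}$. Then*
$$Q^{-1}\le\sqrt{2\pi}\,(1+\sqrt{sc_s})\,e^{sJ_s(U)}\qquad\text{if }U^2\le r_s^2c_s, \tag{3}$$
$$Q^{-1}\le e^{sJ_s(U)+o(s)}(1+V)^{\nu_s+1}\qquad\text{in all cases}. \tag{4}$$
*The term $o(s)$ does not depend on $g$ or the $e_i$.*

*Proof.* By Jensen's inequality, $1/\Gamma\le\sum_i\omega_iG_i$, and this sum has mean one. For $z\ge0$, the function $y\mapsto\bar\Phi(z\sqrt y)$ is decreasing and convex. A second use of Jensen's inequality gives (a).

For (b), require the term with the largest $|e_i|$ to exceed $sg$. The sum of the other terms is symmetric, so it is nonnegative with probability at least $1/2$.

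Part (a) and (F1) give (3), and hence (4) when $U^2\le r_s^2c_s$. Otherwise $J_s(U)=c_s/2$. Then (b), (F3) and $r_s\ge1$ give
$$Q^{-1}\le6\,(2s^2/\nu_s)^{(\nu_s+1)/2}(1+V)^{\nu_s+1}.$$
Here $\frac{\nu_s+1}2\log s=sc_s/2+o(s)$. Also $(\nu_s+1)\log(2s/\nu_s)=o(s)$, because $\nu_s/s\to0$. ∎

**Lemma 4 (Matching upper bound).** *Fix $r,c,x>0$ and $0<\ell<J_{r,c}(x)$. There is $\varepsilon>0$ such that, for all large $s$, the conditions*
$$\nu\ge(1-\varepsilon)\,cs/\log s,\qquad U\ge x,\qquad\max_ie_i^2\le s^\varepsilon\hat\sigma^2$$
*imply $Q\le e^{-s\ell}$.*

*Proof.* Let $\varepsilon<1/4$ and $j=\lceil\log^2s\rceil$. Call $i$ *low* if $G_i<1/(1+\varepsilon)$. By (F2), this has probability at most $e^{-\zeta\nu}$ for some $\zeta=\zeta(\varepsilon)>0$. The probability that at least $j$ indices are low is therefore at most $(se^{-\zeta\nu})^j$, which is below $e^{-cs}$ for large $s$. Again by (F2),
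$$P\big(\min_iG_i\le s^{2\varepsilon-1}\big)\le s\,(3s^{2\varepsilon-1})^{\nu/2}\le e^{-(1-3\varepsilon)cs/2+o(s)}.$$

Since $\omega_i\le s^{\varepsilon-1}$, outside these two events we have $\Gamma\le1+\varepsilon+js^{-\varepsilon}\le1+2\varepsilon$. Hence
$$Q\le e^{-sx^2/(2r^2(1+2\varepsilon))}+e^{-cs}+e^{-(1-3\varepsilon)cs/2+o(s)}.$$
Take $\varepsilon$ small enough. ∎

### B.3. Lemmas for the upper bounds

**Lemma 5 (Counting pulls along a progression).** *Let $S=\{s_1,s_1+d,s_1+2d,\dots\}$ with integers $s_1\ge m$ and $d\ge1$. For $k\ge2$, $\tau\in\mathbb R$ and $q>0$,*
$$E[T_{k,T}]\le s_1+d\Big(a(\tau)+Tq+\sum_{s\in S}P(Q_{k,s}(\tau)>q)\Big).$$

*Proof.* Let $N$ count the pulls of arm $k$ made while its sample size is in $S$. Then $T_{k,T}\le s_1+dN$. Condition on the rewards, and divide these pulls into three kinds.

First, the index of arm $k$ may be at most $\tau$, in which case all indices are. Consider the rounds in which arm 1 has $s$ rewards and all other indices are at most $\tau$. In each, the index of arm 1 exceeds $\tau$ with conditional probability $Q_{1,s}(\tau)$, and the first success increases its sample size. So pulls of the first kind contribute at most $a(\tau)$.

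Second, the index may exceed $\tau$ while $Q_{k,s}(\tau)\le q$. This has probability at most $q$ per round.

Third, we may have $Q_{k,s}(\tau)>q$. There is at most one such pull for each $s\in S$. ∎

With symmetric weights, $Q_{1,s}(\tau)\ge1/2$ whenever $\bar Y_{1,s}>\tau$. Therefore
$$a(\tau)\le2\sum_{s\ge m}P(\hat\mu^*_{1,s}\le\tau)+\sum_{s\ge m}a_s,\qquad a_s=E\big[\min\{T,Q_{1,s}(\tau)^{-1}\};\ \bar Y_{1,s}\le\tau\big]. \tag{5}$$
Let $U_s$ and $V_s$ be the quantities of Section B.2 for the residuals of arm 1 and $g=(\tau-\bar Y_{1,s})_+$.

**Lemma 6 (Residuals are rarely all small).** *Assume (R) and fix $\tau$. There is $C_0$ such that $P(V_s\ge u)\le(C_0/u)^{s-1}$ for all $s\ge2$ and $u>0$. Moreover, $E(1+V_s)^n\le2(2C_0)^n$ for real $0\le n\le(s-1)/2$.*

*Proof.* Let $B=\sup_y|y-\tau|f(y)<\infty$, and suppose $V_s\ge u\ge5$. Put $d=\tau-Y_{1,1}$. Then $d\ge g(1-1/u)>0$, and
$$|Y_{1,i}-Y_{1,1}|\le 2g/u\le2d/(u-1)\le d/2 .$$
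So the other $s-1$ rewards lie in an interval determined by $Y_{1,1}$. This interval has length $4d/(u-1)$, and $f\le2B/d$ on it. Its mass is at most $10B/u$. Take $C_0=\max\{5,10B\}$.

For the moment bound, use $1+V_s\le2C_0\max\{1,V_s/C_0\}$ and integrate the tail. ∎

**Lemma 7 (Bounding $a(\tau)$).** *Assume (R), and run `StuBoot` with profile $(r_s,c_s)$. Suppose that either*

*(i) $P_1$ is Gaussian and $e^{c_s}-1\le r_s^2c_s$ for all $s$; or*

*(ii) the profile is a constant $(r,c)$, and for some $p>1$ and $C_1<\infty$,*
$$P(\mu_1-\bar Y_{1,s}\ge x\hat\sigma_{1,s})\le C_1e^{-psJ_{r,c}(x)}\qquad\text{for all }s\ge m,\ x>0. \tag{6}$$

*Then $a(\tau)$ is bounded in $T$ for every $\tau<\mu_1$.*

*Proof.* By (F3) and Lemma 11 with $\alpha=5/2$, the terms of the first sum in (5) are at most $s^{-3/2+o(1)}$. For a fixed $s$, Lemma 3(b) and (F3) bound $Q_{1,s}(\tau)^{-1}$ by a multiple of $(1+V_s)^{\nu_s}$. This is integrable by Lemma 6, since $\nu_s<s-1$. It remains to bound $a_s$ summably for large $s$.

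**Case (i).** Concavity of $y\mapsto\log(1+y)$ gives $J_s\le D$. Put $L=D(U_s)$, so that $1+V_s\le\sqrt2\,e^L$. Since $J_s(U_s)\le\min\{L,c_s/2\}$, for large $s$ we have
$$sJ_s(U_s)\le(s-\nu_s-3)L+(\nu_s+3)c_s/2.$$
The last term is $o(s)$, because $c_s^2=o(\log s)$. Thus (4) gives $Q_{1,s}(\tau)^{-1}\le e^{(s-2)L+o(s)}$ on $\{\bar Y_{1,s}\le\tau\}$.

Let $\delta=(\mu_1-\tau)/\sigma_1$. Take independent $Z\sim N(0,1)$ and $X\sim\chi^2_{s-1}$. For $x\ge0$,
$$P(\bar Y_{1,s}\le\tau,\ U_s\ge x)=P(Z\ge\delta\sqrt s+x\sqrt X)\le e^{-s\delta^2/2}Ee^{-x^2X/2}=e^{-s\delta^2/2-(s-1)D(x)}.$$
Integrating this tail gives $a_s\le(s-1)e^{-s\delta^2/2+o(s)}$.

**Case (ii).** Fix $1<p_1<p$, and let $p_2$ be its conjugate exponent. By (6), $Ee^{p_1sJ_{r,c}(U_s)}$ is bounded in $s$.

By (3) and Hölder's inequality, the part of $a_s$ with $U_s\le r\sqrt c$ is at most a multiple of $\sqrt s\,P(\bar Y_{1,s}\le\tau)^{1/p_2}$. This is summable by (F4).

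By (4), (6) and Hölder's inequality, the other part is at most
$$e^{sc/2+o(s)}\big(E(1+V_s)^{p_2(\nu_s+1)}\big)^{1/p_2}\big(C_1e^{-psc/2}\big)^{1/p_1}.$$
The middle factor is $e^{o(s)}$ by Lemma 6, since $\nu_s=o(s)$. As $p>p_1$, the product decays exponentially. ∎

**Lemma 8 (One progression suffices).** *Assume (R), and suppose that $a(\tau)$ is bounded in $T$ for every $\tau<\mu_1$. If the profile equals $(r,c)$ along an infinite arithmetic progression, then for $k\ge2$,*
$$\limsup_{T\to\infty}E[T_{k,T}]/\log T\le1/J_{r,c}(\Delta_k/\sigma_k).$$

*Proof.* Fix $0<\ell<J_{r,c}(\Delta_k/\sigma_k)$. Choose $x$ and $\tau$ with $\ell<J_{r,c}(x)$ and $\mu_k+x\sigma_k<\tau<\mu_1$. Take $\varepsilon$ from Lemma 4. By (F4), the event
$$\tau-\bar Y_{k,s}\ge x\hat\sigma_{k,s}>0,\qquad\max_ie_{k,i}^2\le s^\varepsilon\hat\sigma_{k,s}^2$$
fails with summable probability. When it holds and $s$ is a large term of the progression, Lemma 4 gives $Q_{k,s}(\tau)\le e^{-s\ell}$.

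Apply Lemma 5 with $q=1/T$, taking for $S$ the terms of the progression that are at least $\log T/\ell$. The step $d$ is fixed, so $E[T_{k,T}]\le\log T/\ell+O(1)$. ∎

**Lemma 9 (Self-normalized deviations).** *Under the hypotheses of Theorem 5, (6) holds.*

*Proof.* By monotonicity, it suffices to take $x\le r\sqrt c$. Write $J=J_{r,c}(x)$ and $\beta=r^{-2}+c$. Let $X_i=(\mu_1-Y_{1,i})/\sigma_1$, with average $\bar X$, and let $H=s^{-1}\sum_iX_i^2$. The event in (6) implies
$$\bar X\ge0,\qquad\frac{\bar X^2}H\ge\frac{x^2}{1+x^2}\ge\frac{2J}\beta. \tag{7}$$

In the symmetric case, condition on the $|X_i|$ and apply Hoeffding's inequality to the signs, as in Efron (1969). This bounds the probability of (7) by $e^{-sJ/\beta}$. Take $p=1/\beta$.

In the kurtosis case, choose $p>1$ with $p^3\beta\le h:=1-\sqrt{\kappa pc}$. For $\lambda\ge0$ we have $Ee^{-\lambda X_1^2}\le e^{-\lambda+\kappa\lambda^2/2}$. Chernoff's bound gives
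$$P(H<h)\le e^{-psc/2}\le e^{-psJ}.$$

Next we use the inequality $e^{u-u^2/6}\le1+u+u^2/3$ of Delyon (2009). It holds because the difference of the logarithms vanishes at zero and has derivative $u^3/(9+9u+3u^2)$. With $A=(H+2)/3$, it gives $E\exp(\lambda s\bar X-\lambda^2sA/2)\le1$ for all real $\lambda$.

Following de la Peña et al. (2004), average over $\lambda\sim N(0,1/(\eta s))$, where $\eta=p-1$. This yields
$$E\big[(1+A/\eta)^{-1/2}e^\Lambda\big]\le1,\qquad\Lambda=\frac{s\bar X^2}{2(\eta+A)}.$$
Every moment of $A$ is bounded in $s$, so Hölder's inequality shows that $Ee^{\Lambda/p}$ is bounded.

If $H\ge h$, then $\eta+A\le pH/h$. Together with (7), this gives $\Lambda\ge shJ/(p\beta)\ge p^2sJ$. By Markov's inequality, that event has probability $O(e^{-psJ})$. ∎

## C. Supporting Lemmas

We use the following standard facts.

- **(F1)** For $z\ge0$, $\ e^{-z^2/2}/(\sqrt{2\pi}(1+z))\le\bar\Phi(z)\le e^{-z^2/2}$.
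- **(F2)** For $G\sim\chi^2_\nu/\nu$ and $0<y<1$, $\ P(G\le y)\le(ye^{1-y})^{\nu/2}$.
- **(F3)** For fixed $\nu$ and $y\ge0$, $P(t_\nu>y)\asymp(1+y)^{-\nu}$. Uniformly in $\nu\ge3$,
$$\tfrac13\big(1+(1+y)^2/\nu\big)^{-(\nu+1)/2}\le P(t_\nu>y)\lesssim y^{-5/2}.$$
The lower bound integrates the density over $[y,y+1]$, using that its value at zero exceeds $1/3$. The upper bound follows from $\sup_{\nu\ge3}E|t_\nu|^{5/2}<\infty$.
- **(F4)** Under (R), for every $\eta>0$, the probabilities of $|\bar Y_{k,s}-\mu_k|>\eta$, of $|\hat\sigma_{k,s}-\sigma_k|>\eta$ and of $\max_i|e_{k,i}|>s^\eta$ decay faster than every power of $s$. This follows from the Markov and Marcinkiewicz–Zygmund inequalities.

**Lemma 10 (Fuk and Nagaev, 1971).** *Let $X_1,\dots,X_n$ be independent and centered, with $\sum_iEX_i^2\le\Sigma$. For $x>0$ and $p\ge1$,*
$$P\Big(\sum_iX_i\ge x\Big)\le\sum_iP(X_i>x/p)+(3p\Sigma/x^2)^p.$$

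**Lemma 11 (Concentration of the index).** *Assume (R). Let the weights be centered, with $P(|w|>y)\le(A/y)^\alpha$ for all $y>0$, where $A\ge1$ and $\alpha>2$. For each $\eta>0$,*
$$P(|\hat\mu^*_{k,s}-\mu_k|\ge\eta)\lesssim A^{2\alpha}s^{1-\alpha},$$
*with a constant that does not depend on $A$.*

*Proof.* By (F4), it suffices to bound the probability that $|\sum_iw_ie_{k,i}|\ge\eta s/2$. We have $Ew^2\lesssim A^2$. Given the rewards, Lemma 10 with $p=\alpha$ bounds this probability by a multiple of
$$(A/s)^\alpha\sum_i|e_{k,i}|^\alpha+(A^2\hat\sigma_{k,s}^2/s)^\alpha .$$
Take expectations, noting that $E|e_{k,i}|^\alpha$ and $E\hat\sigma_{k,s}^{2\alpha}$ are bounded in $s$. ∎
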